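\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Reach}{\textsc{Reachability}}

\title{Two Hops Are Enough:\\ A Short Proof That Reachability Is BAPO-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large language models often fail when an answer depends on facts scattered across their input. Schnabel, Tomlinson, Swaminathan, and Neville introduced the bounded attention prefix oracle (BAPO) model to study such failures, and proved that graph reachability requires high bandwidth in it. We give a three-paragraph proof of their theorem, using graphs whose paths have at most two edges. The proof also yields a stronger bound: a BAPO that solves reachability on $m$ edges with $a$ prefix bits and $b$ attended tokens must have $(a+1)(b+2)>m$. The same argument recovers their four other BAPO lower bounds, and a separate short construction recovers their chain-of-thought theorem.
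\end{abstract}

\section{Introduction}

A transformer with causal attention processes the start of its input without knowing what will be asked at the end. Schnabel et al.~\cite{bapo} hypothesize that large language models (LLMs) can pass only a little information forward accurately, and they formalize this limit with the \emph{bounded attention prefix oracle} (BAPO). Their central hardness result concerns \Reach{}, the problem of deciding whether a directed graph has a path from $s$ to $t$.

\begin{theorem}[{\cite[Theorem 3]{bapo}}]\label{thm:original}
For every integer constant $c\ge3$, \Reach{} on graphs with $n$ nodes and $m=\Omega(n)$ edges has no $(o(m^{1/c}\log m),\,o(m^{1-2/c}))$-BAPO.
\end{theorem}

The original proof works with $p$ disjoint paths running through $p^{c-1}$ layers. It plants \emph{masking} edges that occupy the attention of all $p^2$ queries, subject to degree constraints that allow the paths to be completed. It then finds a layer with many unmasked edges by averaging, permutes those edges, and counts the resulting graphs with Stirling's formula.

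\paragraph{Theoretical contributions.}
We keep the masking idea of \cite{bapo} but choose what each query asks about \emph{after} the mask is in place. One edge out of the query's source points to a position that the mask did not use (Figure~\ref{fig:graph}). Any unused position will do, so the proof needs no layers, degree constraints, averaging, permutations, or Stirling estimate. It gives the bound $(a+1)(b+2)>m$ (Theorem~\ref{thm:main}), which implies Theorem~\ref{thm:original} for all $c$ at once. We also reprove the other four lower bounds and the chain-of-thought theorem of \cite{bapo}. None of our proofs invokes an earlier result.

\paragraph{Implications.}
Long paths are not needed for BAPO-hardness. Our instances amount to variable-tracking programs in which each variable is either set to a constant or copied from a variable that was.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
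  every node/.style={circle,draw,inner sep=1.5pt,font=\small}]
\foreach \j in {1,...,4} {\node (u\j) at (2.5,-0.8*\j) {$u_{\j}$};}
\node (s1) at (0,-1.6) {$s_1$};
\node (s2) at (0,-3.2) {$s_2$};
\node (t0) at (5.5,-1.2) {$t_0$};
\node (t1) at (5.5,-2.8) {$t_1$};
\draw[->] (s1)--(u2); \draw[->] (s2)--(u4);
\draw[->,very thick,gray] (u1)--(t0);
\draw[->,very thick,gray] (u3)--(t1);
\foreach \j in {2,4} {
  \draw[->,dashed] (u\j)--(t0); \draw[->,dashed] (u\j)--(t1);}
\end{tikzpicture}
\caption{The construction for $a=b=1$. The gray masking edges are chosen first. Each source $s_i$ then points to an unmasked node, and a bit $z_i$ selects one of the two dashed edges leaving that node.}
\label{fig:graph}
\end{figure}

\section{A communication model of LLMs}

Informally, the input is cut into a prefix and a suffix. The answer must be computed from the suffix, an $a$-bit summary of the prefix, and at most $b$ prefix tokens selected by attention. We write $[n]=\{1,\dots,n\}$ and let $\Sigma$ be the token set.

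\begin{definition}[\cite{bapo}]
An \emph{$(a,b)$-BAPO} consists of a \emph{prefix oracle} $f:\Sigma^*\to\{0,1\}^a$, a $\{0,1\}$-valued \emph{attention function} $g$, and a \emph{suffix oracle} $h$. For a prefix $x=x_1\dots x_k$ and a nonempty suffix $\sigma$, let
\[
\mathbb G(x,\sigma)=\{(x_j,j): j\in[k],\ g(\sigma,k,x_j,j)=1\}.
\]
A set $G\subseteq\mathbb G(x,\sigma)$ is \emph{valid} if $|G|=\min\{b,|\mathbb G(x,\sigma)|\}$. The BAPO \emph{solves} a problem $p$ if $h(f(x),G,\sigma,k)=p(x\sigma)$ for every split $x\sigma$ of every input and every valid $G$.
\end{definition}

A problem is \emph{BAPO-hard} if constant bandwidths $a,b$ do not suffice. Once $k$ is fixed, we say that $\sigma$ \emph{attends to} token $y$ at position $j$ if $g(\sigma,k,y,j)=1$. This does not depend on the other prefix tokens.

\paragraph{Assumptions.}
We use the encoding of \cite{bapo}: a \Reach{} input lists the $m$ edges in any order, one token per edge, followed by the tokens $s$ and $t$. In our lower bounds, $f$, $g$, and $h$ are arbitrary and may depend on the instance size.

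\section{BAPO theory}

Table~\ref{tab:results} summarizes the lower bounds. In each row, the condition on the right rules out the bandwidths in the middle.

\begin{table}[ht]
\centering
\caption{Lower bounds for $(a,b)$-BAPOs. Here $c\ge3$ and $0<\epsilon<1$. In the last two rows $b\ge1$, and the middle column assumes $b=o(n)$ and $b=o(|\Sigma|)$, respectively.}
\label{tab:results}
\medskip
\begin{tabular}{lll}
\toprule
\textbf{Problem} & \textbf{Ruled out in \cite{bapo}} & \textbf{Necessary condition}\\
\midrule
\Reach{} (Thm.~\ref{thm:main}) & $(o(m^{1/c}\log m),o(m^{1-2/c}))$ & $(a+1)(b+2)>m$\\
\textsc{Majority} (Thm.~\ref{thm:others}) & $(o(\log n),o(n^{1-\epsilon}))$ & $2(2^a+1)(b+1)>n$\\
\textsc{Match3}$_n$ (Thm.~\ref{thm:others}) & $(o(n/b),b)$ & $(a+1)(b+4)>n$\\
\textsc{Unique}, \textsc{SetDiff} (Thm.~\ref{thm:others}) & $(o(|\Sigma|/b),b)$ & $2b(2a+1)\ge|\Sigma|$\\
\bottomrule
\end{tabular}
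\end{table}

\subsection{Reachability is BAPO-hard}

\begin{theorem}\label{thm:main}
If $m\ge(a+1)(b+2)$, then no $(a,b)$-BAPO solves \Reach{} on graphs with $m$ edges and $m+2$ nodes.
\end{theorem}

\begin{proof}
Fix an $(a,b)$-BAPO, and let $q=a+1$ and $N=m-q\ge qb+q$. The nodes are $s_1,\dots,s_q$, $u_1,\dots,u_N$, $t_0$, and $t_1$. The prefix will be the edge list, and the suffix will be one of the queries $\sigma_i=s_i\,t_1$. Each position $j\le N$ will hold one of two \emph{candidates}, $(u_j,t_0)$ or $(u_j,t_1)$.

\emph{Step 1: mask.} For $i=1,\dots,q$ in turn, consider the empty positions $j\le N$ at which $\sigma_i$ attends to some candidate. Take $b$ of them, or all of them if there are fewer, and fill each with a candidate that $\sigma_i$ attends to. Call the tokens placed in this way the \emph{mask}. Then for every $i$,
\begin{equation}\label{eq:mask}
\text{$\sigma_i$ attends to $b$ mask tokens, or to no candidate at any unmasked position.}\tag{$*$}
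\end{equation}

\emph{Step 2: point.} The mask has at most $qb$ tokens, so there are distinct unmasked positions $j_1,\dots,j_q\le N$. Fix arbitrary candidates at the other unmasked positions $j\le N$, and put the edge $(s_i,u_{j_i})$ at position $N+i$ for each $i$. For $z\in\{0,1\}^q$, complete this to a prefix $x^z$ by putting $(u_{j_i},t_{z_i})$ at each position $j_i$. The only maximal path from $s_i$ is $s_i\to u_{j_i}\to t_{z_i}$, so the answer on $x^z\sigma_i$ is $z_i$.

\emph{Step 3: collide.} Since $2^q>2^a$, there are $z\ne z'$ with $f(x^z)=f(x^{z'})$. Choose $i$ with $z_i\ne z'_i$. With suffix $\sigma_i$, some set $G$ is valid for both prefixes: in the first case of \eqref{eq:mask} take the $b$ mask tokens, and in the second case $\mathbb G(x^z,\sigma_i)=\mathbb G(x^{z'},\sigma_i)$. So $h$ receives the same arguments on two inputs with different answers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:original}]
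The stated bandwidths satisfy $(a+1)(b+2)=o(m^{1-1/c}\log m)=o(m)$, so Theorem~\ref{thm:main} applies for all large $m$.
\end{proof}

This completes the main proof. Like the proof in \cite{bapo}, it uses graphs with $m=(1-o(1))n$. A second pointer edge extends it to any prescribed density.

\begin{proposition}\label{prop:dense}
Let $q=a+1$, $N=q(b+1)$, and $r=\lceil\sqrt N\rceil$. If $m\ge N+2q$ and $n>3r+2q$, then no $(a,b)$-BAPO solves \Reach{} on graphs with $n$ nodes and $m$ edges.
\end{proposition}

\begin{proof}
Use nodes $u_\alpha,v^0_\alpha,v^1_\alpha$ for $\alpha\in[r]$ and $s_i,t_i$ for $i\in[q]$, with queries $\sigma_i=s_i\,t_i$. Give each position $j\le N$ its own pair $(\alpha,\beta)\in[r]^2$ and the candidates $(u_\alpha,v^0_\beta)$ and $(u_\alpha,v^1_\beta)$. Build the mask, choose $j_1,\dots,j_q$, and fill the other positions $j\le N$ as before. If $j_i$ has pair $(\alpha,\beta)$, put $(u_\alpha,v^{z_i}_\beta)$ there and append the edges $(s_i,u_\alpha)$ and $(v^1_\beta,t_i)$. Pad the list to length $m$ with fixed edges among the unused nodes. The only possible $s_i$--$t_i$ path is $s_i\to u_\alpha\to v^1_\beta\to t_i$, so the answer to $\sigma_i$ is $z_i$. Step 3 applies unchanged.
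\end{proof}

For the bandwidths of Theorem~\ref{thm:original}, we have $N+2q=o(m)$ and $3r+2q=o(\sqrt m)$. That theorem therefore holds separately for each pair $(n,m)$ with $m$ large and $m\le n^2$. The encoding permits loops and repeated edges in the padding, but neither is needed when $m\le(1-\epsilon)n^2$ for a fixed $\epsilon>0$.

\subsection{Other BAPO-hard problems}

Steps 1 and 3 use nothing about graphs, so we record them in general form.

\begin{lemma}\label{lem:mask}
Suppose an $(a,b)$-BAPO solves $p$. Fix a prefix length $k\ge N$, nonempty suffixes $\sigma_1,\dots,\sigma_q$, and two candidate tokens for each position $j\le N$. There is a mask, fixing candidates at no more than $qb$ positions, with the following property. For each $w\in\Sigma^{k-N}$, as $x$ ranges over the strings of $N$ candidates that agree with the mask, the answer vector $(p(xw\sigma_i))_{i\in[q]}$ takes at most $2^a$ values.
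\end{lemma}

\begin{proof}
Build the mask as in Step 1. By \eqref{eq:mask}, each $\sigma_i$ has a set $G$ that is valid for all the prefixes $xw$. The answer vector is therefore determined by $f(xw)$.
\end{proof}

This gives the lower bounds in Theorems 4--7 of \cite{bapo}. Appendix~\ref{app:problems} defines the problems.

\begin{theorem}\label{thm:others}
No $(a,b)$-BAPO solves any of the following:
\begin{enumerate}
\item \textsc{Majority} on $n\ge2(2^a+1)(b+1)$ bits;
\item \textsc{Match3}$_n$ over $\mathbb Z_{n^2}$ with $n\ge(a+1)(b+4)$;
\item \textsc{Unique} or \textsc{SetDiff} with $b\ge1$ and $|\Sigma|>2b(2a+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For \textsc{Majority}, the unmasked bits realize $2^a+1$ counts that the suffixes distinguish. For the other problems, $w$ plays the role of the pointer edges and makes $a+1$ suffixes each report a different unmasked position. Appendix~\ref{app:proofs} has the full proof.
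\end{proof}

\subsection{BAPOs with chain of thought}

The other headline result of \cite{bapo} concerns chain of thought (CoT). Their Theorem 8 gives, for each decidable $L\subseteq\{0,1\}^*$ and each $n$, a $(2,3)$-BAPO-CoT recognizing the words of $L$ of length at most $n$.

\begin{definition}[\cite{bapo}]
An \emph{$(a,b)$-BAPO-CoT} for $p$ is an $(a,b)$-BAPO solving a next-token problem $p':\Gamma^*\to\Gamma$, where $\Gamma\supseteq\Sigma\cup\{\square\}$, with the following property. Starting from any input $y=x$ and repeatedly appending $p'(y)$ to $y$ eventually produces $\square$, and the token produced just before the first $\square$ is $p(x)$.
\end{definition}

Their proof simulates a Turing machine. For the stated result, it is enough to pad the input until its length encodes it.

\begin{theorem}\label{thm:cot}
Every $p:\{0,1\}^*\to\{0,1\}$ has a $(0,1)$-BAPO-CoT over $\Gamma=\{0,1,\#,\square\}$.
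\end{theorem}

\begin{proof}
For $\ell\ge1$, let $w_\ell$ be the binary expansion of $\ell$ without its leading $1$. Each binary string equals $w_\ell$ for exactly one $\ell$, and $|w_\ell|<\ell$. Let $\bar w_\ell$ be $w_\ell$ padded on the right with $\#$ to length $\ell$. For $y$ of length $\ell$, set
\[
p'(y)=\begin{cases}
p(w_\ell)&\text{if $\ell\ge1$ and $y=\bar w_\ell$},\\
\square&\text{if $y$ contains $\#$ but does not end in $\#$},\\
\#&\text{otherwise}.
\end{cases}
\]
On input $w_\ell$, this rule appends $\#$ until the length is $\ell$, then appends $p(w_\ell)$, and then appends $\square$.

At every split, $g$ and $h$ know the current length $\ell$ and the last token. If that token is $\#$, let $g$ attend to the tokens that disagree with $\bar w_\ell$. Otherwise, let it attend to the tokens equal to $\#$. In both cases, the suffix and whether $G$ is empty determine $p'(y)$.
\end{proof}

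Since $h$ only tests whether $G$ is empty, the construction also works with bandwidths $(2,3)$. It is computable whenever $p$ is.

\section{Related work}

The closest work is that of Schnabel et al.~\cite{bapo}. The model, the greedy placement of masking tokens, and the final collision of the prefix oracle are theirs. So is the test for equality by attending to a mismatch, which we use in Theorem~\ref{thm:cot}. Our simplification of the main proof lies in the hard family and in choosing the pointers after the mask.

Tomlinson et al.~\cite{cot} extend masking across reasoning steps to show that constant-bandwidth BAPOs need $\Omega(m)$ CoT tokens for \Reach{}. They also show that pointer chasing with a growing number of hops is BAPO-hard. For universality, they already avoid Turing machines: copying the input lets a $(1,1)$-BAPO-CoT solve any decision problem up to a given length. Theorem~\ref{thm:cot} needs no copying, prefix oracle, or length bound, but its chains are exponentially long while theirs are linear. Altabaa et al.~\cite{test} classify further tasks and compare BAPOs with other theories of transformers. Our comparison with these two papers is based on their main texts.

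The idea that two dependent lookups are hard for one attention layer appears in the work of Peng et al.~\cite{peng} on function composition and of Sanford et al.~\cite{sanford} on induction heads. Both use communication complexity. A one-way communication bound alone does not suffice for BAPOs, since attention solves \textsc{Index}~\cite{bapo}. In our construction, the pointer edge keeps the index out of the suffix. Product tradeoffs of the same shape as Theorem~\ref{thm:main} are familiar from succinct data structures~\cite{gal}, where redundancy and probes play the roles of $a$ and $b$.

\section{Discussion}

Each query costs up to $b$ masking edges. The original construction pays for $p^2$ queries and recovers $\Theta(p\log p)$ bits from their answers. Ours recovers one bit per query, which is why the simpler family gives the better bound. For constant $a$, it forces $b=\Omega(m)$, matching the cost of attending to every edge. For constant $b$, it forces $a=\Omega(m)$, within a logarithmic factor of sending the whole edge list.

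\paragraph{Limitations.}
We do not claim that the tradeoff is tight between these extremes. A second attention layer can follow our pointers, so the multi-layer extension in \cite{bapo} needs a different family, which we give in Appendix~\ref{app:variants}. Theorem~\ref{thm:cot} relies on the unlimited computation allowed to $h$. The Turing machine simulation of \cite{bapo} remains more informative about reasoning by simple local steps.

\section{Conclusions}

The BAPO lower bound for \Reach{} follows from masking $a+1$ queries, pointing each at an unmasked edge, and applying the pigeonhole principle once. This proves the theorem of Schnabel et al.\ at full strength and improves it to $(a+1)(b+2)>m$.

\appendix

\section{Full problem definitions}\label{app:problems}

These problems are from \cite{bapo}.
\begin{itemize}
\item \textsc{Majority}: decide whether $x\in\{0,1\}^n$ has more than $n/2$ ones.
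\item \textsc{Match3}$_n$ over $\mathbb Z_{n^2}$: given $x\in\mathbb Z_{n^2}^n$, decide whether $x_n+x_i+x_j=0$ for some $i,j\in[n]$.
\item \textsc{Unique}: output a token that occurs exactly once in the input, or $\emptyset$ if there is none.
\item \textsc{SetDiff}: given two strings over $\Sigma$ separated by a special divider, output a token that occurs in the first and not in the second, or $\emptyset$ if there is none.
\end{itemize}
Every instance used below has exactly one correct output.

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:others}]
In each case we fix the candidates, suffixes, and prefix length, take the mask from Lemma~\ref{lem:mask}, and exhibit more than $2^a$ answer vectors.

\medskip\noindent\textsc{Majority}.
Let $q=2^a+1$ and $k=N=n-q$, so that $w$ is empty. Use the candidates $0,1$ and the suffixes $\sigma_i=1^i0^{q-i}$. The mask can be completed to a prefix with any number of ones between $qb$ and $N-qb$. Since $n\ge2q(b+1)$, this range includes $\lfloor n/2\rfloor+1-\ell$ for every $\ell\in[q]$. With that many ones, the answer on $\sigma_i$ is $1$ exactly when $i\ge\ell$. This gives $q>2^a$ answer vectors.

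\medskip\noindent\textsc{Match3}$_n$.
Let $q=a+1$, $k=n-1$, and $N=k-q\ge qb+q$. Position $j$ has candidates $0$ and $2qj$, and $\sigma_i$ is the single token $i$. Choose distinct unmasked positions $j_1,\dots,j_q$ and set $w_\ell=-(2qj_\ell+\ell)$ for $\ell\in[q]$.

With these integer representatives, the sum of $i$ and any two input tokens has absolute value less than $4q(N+1)\le n^2$. It therefore vanishes modulo $n^2$ only if it equals $0$. The sum is positive if neither token comes from $w$. It is negative if both come from $w$, or if one comes from $w$ and the other is $i$. Every remaining sum has the form
\[
i+w_\ell+2qj=(i-\ell)+2q(j-j_\ell),\qquad 0\le j\le N.
\]
As $|i-\ell|<2q$, this is $0$ exactly when $\ell=i$ and $j=j_i$. So the answer on $\sigma_i$ is $1$ exactly when $x_{j_i}\ne0$, and all $2^q$ answer vectors occur.

\medskip\noindent\textsc{Unique} and \textsc{SetDiff}.
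Let $q=2a+1$ and $N=2bq$, and name $N+1$ of the tokens $0,1,\dots,N$. Split $[N]$ into blocks $B_1,\dots,B_q$ of size $2b$. Position $j$ has candidates $0$ and $j$. The suffix $\sigma_i$ lists each token of $\{0,\dots,N\}\setminus B_i$ twice. Let $k=N+2(N-a-1)$, plus one for the divider in \textsc{SetDiff}.

At most $qb/(2b)<a+1$ blocks are entirely masked. Hence there is a set $J$ of $a+1$ unmasked positions in distinct blocks. Let $w$ list each token of $[N]\setminus J$ twice, preceded by the divider in \textsc{SetDiff}. If $j\in J\cap B_i$, then $w\sigma_i$ omits $j$ and contains every other token of $\{0,\dots,N\}$ at least twice. For both problems, the answer on $\sigma_i$ is thus $j$ if $x_j=j$ and $\emptyset$ otherwise. If $J\cap B_i$ is empty, the answer is always $\emptyset$. This gives $2^{a+1}$ answer vectors.
\end{proof}

\section{BAPO generalizations}\label{app:variants}

Schnabel et al.~\cite{bapo} also show that \Reach{} remains hard for \emph{$d$-layer full-attention score-BAPOs} when $a$, $b$, and $d$ are constant. In this model, a \emph{run} is a sequence $G_1,\dots,G_d$ of sets of token--position pairs from the whole input. In layer $r$, each pair receives a score in $[0,1]$. The score depends only on $r$, the pair, the suffix, the split index, and $G_{r-1}$, where $G_0=\emptyset$. The set $G_r$ must have maximum total score among sets of at most $b$ positively scored pairs. The suffix oracle receives $G_d$ in place of $G$ and must be correct on every run.

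We combine the standard encoding of parity by two crossing paths with an extremal choice of mask.

\begin{theorem}
Let $b,d\ge1$, $q=2a+1$, and $\ell\ge2bd$. No $d$-layer full-attention score-BAPO with bandwidths $(a,b)$ solves \Reach{} on graphs with $2q\ell$ edges and $2q(\ell+1)$ nodes.
\end{theorem}

\begin{proof}
For a matrix $M\in\{0,1\}^{q\times\ell}$, let the prefix list the edges
\[
(i,j-1,\beta)\to(i,j,\beta\oplus M_{ij}),\qquad i\in[q],\ j\in[\ell],\ \beta\in\{0,1\},
\]
in a fixed order of the triples $(i,j,\beta)$. The suffix $\sigma_i$ asks whether $(i,0,0)$ reaches $(i,\ell,1)$. Its answer is the parity of row $i$.

Choose $M$ and one run for each suffix to maximize $(W_1,\dots,W_d)$ lexicographically, where $W_r$ is the total score of the $q$ sets in layer $r$. Call an entry of $M$ \emph{masked} if either of its two edges occurs in a chosen run. At most $qbd$ entries are masked.

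Let $M'$ agree with $M$ on the masked entries. We claim that the chosen runs are also runs for $M'$. If not, let $r$ be the first layer at which any of them fails. The chosen sets in layer $r$ are still available with the same scores, so one of them is no longer optimal. Keep the earlier layers of all $q$ runs and continue each to a run for $M'$. This preserves $W_1,\dots,W_{r-1}$ and increases $W_r$, contradicting maximality.

At most $qbd/\ell<a+1$ rows are entirely masked, so at least $a+1$ rows have an unmasked entry. The matrices $M'$ therefore give at least $2^{a+1}$ answer vectors. But they all share the chosen runs, so their answer vectors are determined by the $a$-bit output of $f$, a contradiction.
\end{proof}

\end{document}
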